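# Causal discovery with arbitrarily endogenous context variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal mechanisms of a system can differ between regimes that the system itself brings about. Existing guarantees for learning such context-specific structure restrict how the context arises, typically by excluding hidden confounding of the context and feedback through it. We show that for two contexts and additive noise these restrictions can be dropped: the context may depend on all noise terms in any way. Given a causal order, the mechanisms of both contexts are identified up to intercepts, for unknown noise laws and a broad class of analytic functions. No instrument, overlap or faithfulness assumption is needed, and for lagged effects in time series continuity replaces analyticity. Without an order, for polynomial mechanisms and Gaussian noise, we determine all models that fit the data. They differ only by a rotation of the noise and by symmetries of the observed distributions. With three contexts both statements fail, although the Gaussian model remains identified for almost every context mechanism. We also give an estimator that is consistent uniformly over context mechanisms, and show that detecting an edge of strength $\beta$ can cost $e^{\Theta(1/\beta)}$ samples.

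## 1 Introduction

Causal discovery (CD) is often applied to systems whose mechanisms depend on a regime, recorded by a context variable $R$. A standard example is the coupling between land and atmosphere, which differs over dry and wet soil. The regime is itself an outcome of the system, so analysing the samples of one regime on their own introduces selection bias.

Günther et al. [1] showed how to avoid this bias. Their algorithm runs each independence test either on the pooled data or on the data of one context, and it recovers the context-specific skeletons. The guarantee assumes that $R$ is unconfounded and that no cycle passes through $R$ or its ancestors. Selection bias then occurs only upstream of $R$, and mechanisms change only downstream.

The examples that motivate the problem strain these assumptions. Dry soil alters the heat fluxes that dry the soil. Regimes have unmeasured drivers. A label produced by an anomaly detector depends on all variables at once. In each case a single variable can be both selected by the context and changed by it. We therefore ask whether a change of mechanism can be told apart from selection when nothing at all is known about how the context arises.

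For two contexts and additive noise, it can. We compute residuals with a separate mechanism for each context, pool the residuals, and require them to be independent. The true model passes this test whatever determines $R$. The difficulty is to show that no false model passes, although a false model may invoke an arbitrary function of all noise terms as its selection rule. The main obstruction is arithmetic: a false model would force the probability of a context to be an integer.

Our contributions are as follows. (1) We identify the mechanisms of both contexts when a causal order is given and the noise laws are unknown (Theorem 1). This includes time series with a contemporaneous context (Corollary 4.1). (2) We determine the exact identified set for Gaussian polynomial models with unknown, context-dependent orders (Theorem 2). (3) We show that the worst-case guarantees stop at two contexts, and that a generic guarantee holds for any number (Theorem 3, Example 5.1). (4) We prove uniform consistency of an estimator and find the worst-case sample size in a basic testing problem (Theorem 4, Proposition 5.1).

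## 2 Related work

Joint causal inference [3] adds the context to the graph and learns from pooled data. Labeled DAGs [4] represent context-specific independence. Günther et al. [1] and Rabel et al. [2] connect such independence to structural causal models (SCMs), and distinguish physical changes from descriptive ones, which are due to limited support. Lee [5] locates the errors caused by endogenous contexts and corrects them when the drivers of the context are observed. Zhang et al. [6] and Qiu et al. [7] study functional causal models under outcome-dependent and hard selection, where selection does not alter the mechanisms. The Markov theory of cyclic SCMs [8] requires unique solvability, which excludes effective feedback through a binary variable (Sec. 3.2).

In econometrics our model is an endogenous switching regression. It is usually identified through a selection model [9, 11, 12] or an excluded instrument [13]. Gao and Wang [14] dispense with exclusion in parametric regressions when the first stage is nonlinear. Lewbel et al. [15] use a factor structure of the errors. Duffy and Mavroeidis [16] identify autoregressions in which the regime is a function of the current state. Each of these results restricts how the endogenous variable is generated. We know of no earlier identification theorem for context-specific mechanisms that holds for every context mechanism.

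Several of our tools are established. Estimation through independence of residuals goes back at least to Manski [17] and is standard for additive noise models [18]. Our assumption that both contexts share their noise is an additive form of rank invariance [13]. The functional equation in App. A.3 is of Darmois–Skitovich type [19]. Cancelling singularities along an orbit (App. B.1) is a familiar device for difference equations.

## 3 Formal description

**Preliminaries** We write $T\mu$ for the image of a measure $\mu$ under a map $T$, and $\gamma$ for $\mathcal N(0,I_D)$. A **polynomial automorphism** is a polynomial bijection of $\mathbb R^D$ with polynomial inverse. Its Jacobian determinant is constant. Primes mark a second model and never denote derivatives.

### 3.1 SCMs with an unrestricted context mechanism

We observe $X\in\mathbb R^D$ and $R\in\{0,1\}$, with $0<p:=P(R=1)<1$. Each context $r$ has a DAG $G_r$ and continuous mechanisms $f_j^r$, where $f^r_j$ depends exactly on the parents of $j$ in $G_r$. The data satisfy

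$$X_j=f_j^R(X)+\eta_j,\qquad j=1,\dots,D, \tag{1}$$

where the noise vector $\eta$ has independent components and law $\nu$. The **context mechanism**

$$w_r(\eta):=P(R=r\mid\eta)$$

is an arbitrary measurable function. Thus $R$ may be confounded with every variable, may be deterministic, and may select among several equilibria by an unknown rule.

Solving the equations of context $r$ defines a homeomorphism $F_r$ of $\mathbb R^D$, and $X=F_R(\eta)$. The interventional law is $P_r:=F_r\nu=P(X\mid \mathrm{do}(R=r))$. The observed law in context $r$ is $Q_r:=P(X\mid R=r)$. With $\mu_r:=w_r\nu$ we have

$$\mu_0+\mu_1=\nu,\qquad F_r\mu_r=P(R=r)\,Q_r .$$

If the mechanisms are analytic and $\nu$ has a density, then $G_r$ is both the physical and the descriptive graph of [1], without the edges at $R$.

A triple $(F_0',F_1',\nu')$ **explains the data** if, together with some context mechanism, it generates the observed law of $(X,R)$.

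**Lemma 3.1.** *The triple $(F_0',F_1',\nu')$ explains the data if and only if the pooled residual $\eta':=(F_R')^{-1}(X)$ has law $\nu'$.*

*Proof.* The law of $\eta'$ depends only on that of $(X,R)$, which gives necessity. Conversely, $X=F_R'(\eta')$, and $P(R=r\mid\eta')$ is a context mechanism. ∎

### 3.2 Two problems of feedback through the context

**Multiple equilibria** Suppose $R$ has its own equation $R=f_R(X,\eta_R)$. The solutions of the full system correspond to the fixed points of $r\mapsto f_R(F_r(\eta),\eta_R)$. A self-map of $\{0,1\}$ has exactly one fixed point only if it is constant. So a context that can reinforce itself is incompatible with unique solvability. This is the coherency problem of [9, 10].

**No valid dataset for testing** With feedback, pooled and context-specific tests can all fail at once.

**Example 3.1.** Let $\eta\sim\gamma$, $X_1=\eta_1$, $X_2=R+\eta_2$ and $R=\mathbb 1(X_1+X_2>0)$. Both contexts are solutions when $-1<\eta_1+\eta_2\le0$. Suppose the system then settles at $R=0$. Neither context has an edge between $X_1$ and $X_2$. Yet their pooled covariance is positive, and each $Q_r$ has an oblique half-plane as its support. The two variables are dependent in all three datasets.

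The next example shows that information survives nonetheless.

**Example 3.2.** Let $\eta\sim\gamma$, $X_1=\eta_1$ and $\beta>0$. Consider the hypotheses

$$\mathcal H_0:\ X_2=\eta_2,\qquad\qquad \mathcal H_\beta:\ X_2=(2R-1)\beta X_1+\eta_2,$$

each with an arbitrary context mechanism. Let $\Gamma=\cos(\pi X_2/(\beta X_1))$. Under $\mathcal H_\beta$ the context adds $\pm\pi$ to the argument of the cosine, and both signs have the same effect. Since $E\exp(-a^2/(2\eta_1^2))=e^{-a}$ for $a>0$,

$$E\,\Gamma=e^{-\pi/\beta}\ \text{ under }\mathcal H_0,\qquad E\,\Gamma=-e^{-\pi/\beta}\ \text{ under }\mathcal H_\beta, \tag{2}$$

however $R$ depends on $\eta$.

### 3.3 Assumptions

The substantive assumption in (1) is that both contexts are driven by the same noise vector. This is the form of the basic example of [1], $Y=\mathbb 1(R)g(X)+\eta_Y$. The remaining assumptions also concern only the system variables.

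**Noise** A real random variable $\epsilon$ is **regular** if $Ee^{a|\epsilon|}<\infty$ for some $a>0$, and $\epsilon \bmod d$ is not uniform for any $d>0$. Its characteristic function $\phi$ is then real-analytic, and for every $s\neq0$ there is an integer $m\ne0$ with $\phi(ms)\neq0$. Gaussian, Laplace, logistic and Gumbel variables are regular.

**Mechanisms** A class of real-analytic functions on Euclidean spaces is **tame** if it contains the affine functions, is closed under composition, and contains no non-constant periodic function of one variable. We fix one tame class. An example is the class of all analytic functions definable in the real exponential field. By Wilkie's theorem [20], every definable subset of $\mathbb R$ is a finite union of points and intervals, which excludes periodicity. This class contains all polynomials and all neural networks with tanh, logistic or softplus units.

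**Model classes** In the **ordered class**, all edges of $G_0$ and $G_1$ point from lower to higher indices, the mechanisms are tame, and each $\eta_j$ is regular with an almost everywhere positive density. The order does not involve $R$.

In the **Gaussian class**, $X=F_R(\eta)$, where $\eta\sim\gamma$ and $F_0,F_1$ are any polynomial automorphisms. This class contains all models

$$X_j=f_j^R(X)+\sigma_j^R\eta_j \tag{3}$$

with polynomial mechanisms, scales $\sigma^r_j>0$ and arbitrary DAGs $G_0,G_1$. The union graph may have cycles of any length.

## 4 Causal discovery with arbitrarily endogenous contexts

### 4.1 Method

Lemma 3.1 gives a score in which the context mechanism does not appear. For each candidate pair $G=(G_0,G_1)$, let $\mathcal K_G$ be a set of mechanisms and noise laws $(f,\nu)$ with these graphs. We take $\mathcal K_G$ to be compact for locally uniform convergence of $f$ and weak convergence of $\nu$. For example, it may consist of linear mechanisms with bounded intercepts and edge weights of magnitude in $[\beta,B]$, with Laplace noise of scale in a compact subset of $(0,\infty)$. Let $\mathrm{dist}$ be any metric for weak convergence.

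**Algorithm 1** (CD from pooled residuals)

1. **Input:** samples $(x^i,r^i)_{i\le n}$ and the sets $\mathcal K_G$.
2. For $(f,\nu)\in\mathcal K_G$, let $\hat\nu_f$ be the empirical law of all $n$ residual vectors $x^i-f^{r^i}(x^i)$.
3. For each $G$, compute $\ell_G=\min_{(f,\nu)\in\mathcal K_G}\mathrm{dist}(\hat\nu_f,\nu)$.
4. **Return** a pair $G$ that minimizes $\ell_G$.

### 4.2 Theoretical results

**Identification with a causal order** The first lemma treats one equation whose inputs two explanations agree on.

**Lemma 4.1.** *Let $U$ be a random vector with path-connected support, and let $g_0,g_1$ be continuous. Suppose that $\epsilon$ and $\epsilon'=\epsilon+g_R(U)$ are regular and that each is independent of $U$. Then there are constants $a_0,a_1$ with $g_R(U)=a_R$ almost surely.*

Two explanations may thus disagree about a noise term by a multiple of $R$. Such a disagreement changes the inputs of all later equations. The second lemma handles this case.

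**Lemma 4.2.** *Let $U$ and $U'=U+cR$, with $c\neq0$, be integrable random vectors with almost everywhere positive densities. Let $g_0,g_1$ be tame. Suppose that $\epsilon$ and $\epsilon'=\epsilon+g_R(U)$ are regular, that $\epsilon$ is independent of $U$, and that $\epsilon'$ is independent of $U'$. Then $g_0$ and $g_1$ are constant.*

**Theorem 1.** *Suppose that two models in the ordered class, with arbitrary context mechanisms, generate the same law of $(X,R)$. Then $f_j'^r-f_j^r$ is constant for all $j$ and $r$. In particular,*

$$G_0'=G_0\quad\text{and}\quad G_1'=G_1 .$$

*Moreover, $f_j'^1-f_j'^0=f_j^1-f_j^0$ for all but at most two indices $j$.*

The proofs are in App. A. They follow three steps. **(i)** As in Example 3.2, we find a quantity on which the two explanations agree whichever value $R$ takes. **(ii)** Computing its law in both explanations shows that, if the mechanisms differ by more than constants, one noise law is a translate of the other. **(iii)** Comparing means then makes a probability of $R=1$ an integer.

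When the parents are lagged, Lemma 4.1 alone suffices and analyticity is not needed.

**Corollary 4.1.** *Let $Y_t=f^{R_t}(W_t)+\eta_t$, where $W_t$ is a vector of lagged variables with path-connected support. Let $f^0,f^1$ be continuous, and let $\eta_t$ be regular and independent of $W_t$. Among such models, the law of $(W_t,R_t,Y_t)$ determines $f^r$ up to a constant on the support of $W_t$ given $R_t=r$.*

Here $R_t$ may depend on all current innovations, a case singled out as difficult in [1]. The innovations of different series may be dependent, and each series may have its own binary context. The restriction of $f^r$ to this support is what defines the descriptive graph. Values outside the support do not affect the observed law and cannot be identified.

**Identification without an order** Two explanations with different orders are no longer related by triangular maps. The following rigidity property takes the place of Lemmas 4.1 and 4.2.

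**Lemma 4.3.** *Let $\eta\sim\gamma$ and let $T_0,T_1$ be polynomial automorphisms. If $T_R(\eta)\sim\gamma$ for some binary $R$ with $0<p<1$, then $T_0$ or $T_1$ is an orthogonal linear map.*

A **symmetry** of $Q_r$ is a polynomial automorphism $S$ with $SQ_r=Q_r$. The symmetries are a property of the observed distribution.

**Theorem 2.** *Let the data come from a model $(F_0,F_1)$ in the Gaussian class, with an arbitrary context mechanism. A pair $(F_0',F_1')$ in this class explains the data if and only if*

$$F_r'=S_r\circ F_r\circ O,\qquad r=0,1,$$

*where $O$ is orthogonal and $S_r$ is a symmetry of $Q_r$. Hence the identified set for $P_r$ is its orbit under the symmetries of $Q_r$.*

**Corollary 4.2.** *Let the true model have the form (3), fix $r$, and consider any explanation in the Gaussian class.*

*(a) If $Q_r$ has no symmetry other than the identity, then $P_r'=P_r$.*

*(b) If $w_r$ takes only countably many values, then $P_r'=P_r$.*

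*(c) If $w_r$ is bounded below by a positive constant on some half-space, then $P_r'$ is the law of the true SCM of context $r$, possibly with other intercepts.*

The proofs are in App. B. Case (b) covers every context that is a deterministic function of $\eta$, including threshold feedback with any deterministic choice of equilibrium. Case (c) covers probit contexts like those simulated in [1]. These conditions concern only the true model, and its competitors may use any context mechanism.

In all three cases the problem reduces to CD in a single context without selection. Two faithful linear explanations have Markov equivalent graphs in context $r$. Two explanations of the form (3) whose mechanisms are nonlinear in each parent have the same DAG, because such a Gaussian additive noise model is determined within its class by its law [18, Cor. 31]. If (a) holds for both contexts, even the counterfactual map $F_1\circ F_0^{-1}$ is identified.

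**More than two contexts** Let $R$ take $K\geq2$ values and let $w^0$ be any context mechanism. For each open ball $B$ with rational centre and radius, and for $B=\emptyset$, fix a smooth $\chi_B:\mathbb R^D\to[0,1]$ that is positive exactly on $B$. Let $w^1,w^2,\dots$ list all rules of the form "context $a$ with probability $\chi_B(\eta)$, context $b$ otherwise". Fix $\tau>0$, put $\xi_0=1$, and draw $\xi_m$ independently and uniformly from $[0,\tau2^{-m}]$ for $m\ge1$. The mechanism

$$w^\xi=\sum_{m\ge0}\xi_mw^m\Big/\sum_{m\ge0}\xi_m$$

is uniformly within $\tau$ of $w^0$.

**Theorem 3.** *Fix polynomial automorphisms $F_r$ for $K$ contexts, and let $\eta\sim\gamma$. For almost every $\xi$, the only explanations in the Gaussian class of the data generated with $w^\xi$ are $F_r'=F_r\circ O$, with one orthogonal $O$. In particular, every $P_r$ is identified.*

The proof, a dimension count, is in App. C.

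**Soundness of the algorithm** We return to two contexts.

**Theorem 4.** *Let all $\mathcal K_G$ lie in the ordered class and let $\delta>0$. There are $C,c>0$ such that, for every $G$, every $(f,\nu)\in\mathcal K_G$ and every context mechanism with $\delta\le p\le1-\delta$, Algorithm 1 returns $G$ from $n$ independent samples with probability at least $1-Ce^{-cn}$.*

The proof is in App. D. The constants do not depend on how complicated the context mechanism is. By contrast, a Gaussian observed only on an arbitrary unknown set cannot be learned from any fixed number of samples [21].

## 5 Sharpness of the results

### 5.1 Counterexamples

In the following examples $D=2$, and each alternative model explains the data by Lemma 3.1.

**Example 5.1 (three contexts).** Let $X=\eta\sim\gamma$ in all contexts, and let $T(x)=(x_1,x_1+x_2)$. Let $\mu$ be a small multiple of $\gamma$ restricted to the unit ball, so that $\mu\le\gamma/3$ and $T\mu\le\gamma/3$. Choose the context mechanism so that

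$$\mu_0=\gamma-\mu-T\mu,\qquad\mu_1=\mu,\qquad\mu_2=T\mu .$$

Then $\mu_0+T\mu_1+T^{-1}\mu_2=\gamma$. So the data are also explained by an edge $X_1\to X_2$ with weights $0,-1,1$ in the three contexts. Theorem 1 and Corollary 4.2(b), and therefore Theorem 2, fail for three contexts.

**Example 5.2 (order and symmetry).** Let $\nu$ be any product law with positive density. Let $X=\eta$ in context 0, and let $X_1=\eta_1$, $X_2=X_1+\eta_2$ in context 1. The reversed model $X_2=\eta_2'$, $X_1=X_2+\eta_1'$ for context 1 has residuals $T\eta=(-\eta_2,\eta_1+\eta_2)$. Since $T^6$ is the identity, the measure $\mu_1=\frac12\min_nT^n\nu$ is invariant under $T$. With this choice both directions explain the data. So the order in Theorem 1 cannot be dropped for any noise law, and the symmetries in Theorem 2 can affect the graph.

**Example 5.3 (irregular noise).** Let $X=\eta$ with $\eta_1$ Gaussian and $\eta_2=\zeta+V$, where $\zeta$ is Gaussian, $V$ is uniform on $[0,1]$, and all three are independent. Let $g$ be the logistic function and $R=\mathbb 1(V+g(X_1)>1)$. Then $X_2+g(X_1)-R$ is independent of $X_1$ and has the law of $\eta_2$. A false edge therefore fits when the noise is uniform modulo 1.

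**Example 5.4 (intercepts).** Let $X\sim\gamma$ be independent of $R$. Both $(X_1-R,X_2)$ and $(X_1,X_2+R)$ are admissible noise vectors. So the bound of two indices in Theorem 1 is attained.

### 5.2 Sample size

Allowing every context mechanism is costly for weak edges.

**Proposition 5.1.** *In Example 3.2, deciding by the sign of the sample mean of $\Gamma$ errs with probability at most $\exp(-\frac n2e^{-2\pi/\beta})$, for every context mechanism. Conversely, there are context mechanisms with $p=\frac12$, one for each hypothesis, such that the two error probabilities of any test sum to at least $1-6ne^{-\pi/\beta}$.*

The proof is in App. D. The worst-case sample size is thus $e^{\Theta(1/\beta)}$ as $\beta\to0$. For $\beta=1.5$, an edge weight used in the simulations of [1], 400 samples give an error probability below 5%.

## 6 Discussion and conclusion

In the two model classes studied here, identifying context-specific mechanisms does not require a model of a binary context. Feedback, multiple equilibria, hidden drivers and deterministic thresholds are all covered by the same results. Günther et al. pool the variables wherever the context could bias a test. Pooling the residuals extends that idea to variables that the context both selects and changes.

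**Limitations** Our assumptions are not uniformly weaker than those of [1], which allow general mechanisms and any finite number of contexts. We need an observed context and noise that both contexts share. Theorem 1 needs an order and excludes confounding between two system variables. Theorem 2 needs Gaussian noise. We do not identify the causes of $R$. Algorithm 1 involves a non-convex search, the constants in Theorem 4 are not explicit, and we report no experiments.

**Future work** The main open case is an unknown order together with unknown noise laws, where Example 5.2 shows that some condition on the data is necessary. It would also be useful to know which context mechanisms permit root-$n$ estimation, and whether Theorem 1 extends to noise scales that change with the context.

## A Proofs for ordered models

We write $\phi$ and $\psi$ for the characteristic functions of $\epsilon$ and $\epsilon'$. Both are real-analytic, so their zeros are isolated. We use repeatedly that a real-analytic function vanishing on a set of positive Lebesgue measure vanishes identically.

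### A.1 Proof of Lemma 4.1

Let $\mathcal U$ be the support of $U$. Put $d=g_1-g_0$, and put $s=2\pi/d$ where $d\neq0$. We have $\epsilon'=\epsilon+g_0(U)+R\,d(U)$. So on $\{d(U)\neq0\}$, for every integer $m$,

$$e^{ims(U)\epsilon'}=e^{ims(U)(\epsilon+g_0(U))}.$$

The context has dropped out. Conditioning on $U$ gives

$$\psi(ms(u))=e^{ims(u)g_0(u)}\,\phi(ms(u)). \tag{4}$$

By continuity, (4) holds for every $u\in\mathcal U$ with $d(u)\neq0$. Conditional means give

$$E\epsilon'-E\epsilon=g_0(U)+P(R=1\mid U)\,d(U)\quad\text{a.s.} \tag{5}$$

*Case 1: $d$ is constant on $\mathcal U$.* If $d=0$, then $g_0$ is constant by (5). Otherwise choose $m\neq0$ with $\phi(ms)\neq0$. By (4), $e^{imsg_0}$ is constant on the connected set $\mathcal U$. Hence $g_0$ is constant there, and so is $g_1$.

*Case 2: $d$ is not constant on $\mathcal U$.* Then $s$ takes all values in some open interval. Using (4) with $m=1$ and $m=2$ gives

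$$\psi(2t)\phi(t)^2=\psi(t)^2\phi(2t)$$

on that interval, and by analyticity on $\mathbb R$. Near zero, $\ell=\log(\psi/\phi)$ therefore satisfies $\ell(2t)=2\ell(t)$, so its power series has only a linear term. Thus $\psi(t)=e^{iat}\phi(t)$ for all $t$, where $a=E\epsilon'-E\epsilon$. Subtracting $a$ from $\epsilon'$, $g_0$ and $g_1$, we may assume $\psi=\phi$. We show that $g_R(U)=0$ almost surely.

On $\{d(U)=0\}$ this follows from (5). Where $d\neq0$, put $\lambda=-g_0/d$, so that $\lambda(U)=P(R=1\mid U)$ by (5). Equation (4) now reads

$$e^{-2\pi im\lambda(u)}=1\quad\text{whenever }\phi(ms(u))\neq0 .$$

So $\lambda(u)$ is rational by regularity, and it is an integer if $\phi(s(u))\neq0$.

From any $u\in\mathcal U$ with $d(u)\neq0$ there starts a path in $\mathcal U$ along which $d$ is non-zero and non-constant. On this path $\lambda$ is continuous and rational, hence constant. The zeros of $\phi$ are isolated, so $\phi(s)\neq0$ somewhere on the path, and $\lambda(u)$ is an integer. Therefore $P(R=1\mid U)\in\{0,1\}$ on $\{d(U)\ne0\}$. On this event $R=\lambda(U)$ almost surely, and $g_R(U)=g_0(U)+\lambda(U)d(U)=0$. ∎

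### A.2 Proof of Lemma 4.2

*Step 1: a quantity on which both sides agree.* Put $\Delta(u)=g_0(u+c)-g_1(u)$. For $n\in\mathbb Z$ define analytic functions by

$$H_0=0,\qquad H_{n+1}(u)=H_n(u)+\Delta(u+nc),\qquad H_n'(u)=H_n(u)-g_0(u+nc).$$

These definitions give

$$H_{n+k}(u)=H_n(u)+H_k(u+nc),\qquad H'_{n+k}(u)=H_n(u)+H_k'(u+nc), \tag{6}$$

as well as $H'_{n+r}(u)=H_n(u)-g_r(u+nc)$ for $r=0,1$.

Write $U=V+Nc$, with $N\in\mathbb Z$ and $V$ in the slab $\Sigma=\{v:0\le\langle v,c\rangle<|c|^2\}$. Then $U'=V+N'c$ with $N'=N+R$, and

$$\epsilon+H_N(V)=\epsilon'+H'_{N'}(V). \tag{7}$$

Let $h,h'$ be the densities of $U,U'$. Define the discrete measures

$$\alpha_v=\sum_nh(v+nc)\,\delta_{H_n(v)},\qquad\alpha_v'=\sum_nh'(v+nc)\,\delta_{H_n'(v)} .$$

For almost every $v\in\Sigma$, the total mass of each equals the density of $V$ at $v$. Now $\epsilon$ is independent of $(V,N)$, and $\epsilon'$ is independent of $(V,N')$. Conditioning (7) on $V=v$ and taking Fourier transforms gives $\phi\,\hat\alpha_v=\psi\,\hat\alpha_v'$. Since $\phi\psi\neq0$ on a dense set,

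$$\alpha_u*\alpha_v'=\alpha_u'*\alpha_v\quad\text{for almost all }(u,v)\in\Sigma^2. \tag{8}$$

*Step 2: locations of atoms.* The atoms in (8) lie at the values of the countably many analytic functions $H_n(u)+H_m'(v)$ and $H_k'(u)+H_l(v)$. Outside a null set of $(u,v)$, all weights are positive, and two of these functions agree at $(u,v)$ only if they agree identically.

The left side of (8) has an atom at $H_0'(v)$. So $H_0'(v)\equiv H_k'(u)+H_l(v)$ for some $k,l$, and $H_k'$ is a constant $\kappa$. Fix this $k$. By (6), $H'_{n+k}=H_n+\kappa$ for all $n$.

*Step 3: masses of atoms.* Suppose that no $H_M$ with $M\geq1$ is constant. By (6), $H_n-H_m$ is then non-constant whenever $n\neq m$. So distinct pairs $(n,m)$ give distinct functions $H_n(u)+H_m(v)+\kappa$. Comparing the masses of the corresponding atoms in (8) gives

$$h(u+nc)\,h'(v+(m+k)c)=h'(u+(n+k)c)\,h(v+mc).$$

That is, $h(x)h'(y+kc)=h'(x+kc)h(y)$ for almost all $x,y$. Integrating over $y$ shows that $U'$ has the law of $U+kc$. But $EU'=EU+pc$, so $p=k$ is an integer, a contradiction.

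*Step 4: tameness.* Hence some $H_M$ with $M\ge1$ is constant. Then

$$\Delta(u+Mc)-\Delta(u)=H_M(u+c)-H_M(u)=0 .$$

The tame function $t\mapsto\Delta(u+tc)$ is periodic, and therefore constant. So $M\Delta=H_M$, which makes $\Delta$ and all $H_n$ constant. Finally $g_0(u+kc)=H_k(u)-\kappa$ is constant, and so is $g_1(u)=g_0(u+c)-\Delta(u)$. ∎

### A.3 Proofs of Theorem 1 and Corollary 4.1

By Lemma 3.1 we may realize both models on one probability space, with

$$\eta_j'=\eta_j+g_j^R(\eta_{<j}),\qquad g_j^r=(f_j^r-f_j'^r)\circ F_r .$$

The functions $g_j^r$ are tame and depend only on the first $j-1$ coordinates. We show by induction on $j$ that they are constant. This is trivial for $j=1$.

If it holds below $j$, then $\eta'_{<j}=\eta_{<j}+a+cR$ for constant vectors $a,c$. Put $U=\eta_{<j}$. Then $\eta_j$ is independent of $U$, and $\eta_j'$ is independent of $U+cR$. If $c\neq0$, Lemma 4.2 applies. If $c=0$, Lemma 4.1 shows that $g_j^r(U)$ is almost surely constant on $\{R=r\}$. So $g_j^r$ is constant on a set of positive Lebesgue measure, and hence everywhere. This completes the induction. As $F_r$ is onto, $f_j^r-f_j'^r$ is constant.

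We now have $\eta'=\eta+a+cR$, where $c_j=(f_j^1-f_j^0)-(f_j'^1-f_j'^0)$. Suppose that three entries of $c$ are non-zero. After relabeling, shifting and rescaling these coordinates, $\eta_j'=\eta_j+R$ for $j=1,2,3$. Their characteristic functions satisfy

$$\prod_{j\le3}\psi_j(t_j)=\prod_{j\le3}\phi_j(t_j)\quad\text{whenever }t_1+t_2+t_3\in2\pi\mathbb Z. \tag{9}$$

Near zero, the functions $\ell_j=\log(\psi_j/\phi_j)$ satisfy $\ell_1(s)+\ell_2(t)+\ell_3(-s-t)=0$. Differentiating in $s$ and $t$ shows that $\ell_3$ is linear, and by symmetry so are $\ell_1$ and $\ell_2$. Since $E\eta_j'-E\eta_j=p$, we get $\psi_j(t)=e^{ipt}\phi_j(t)$, first near zero and then everywhere. Choose $t_1+t_2+t_3=2\pi$ with all $\phi_j(t_j)\neq0$. Then (9) gives $e^{2\pi ip}=1$, a contradiction. This proves Theorem 1.

For Corollary 4.1, apply Lemma 4.1 with $U=W_t$ and $g_r=f^r-f'^r$. The continuous function $g_r$ is almost surely constant given $R_t=r$, so it is constant on the conditional support. ∎

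## B Proofs for Gaussian models

We use the following fact.

**(O)** If $T$ is a polynomial self-map of $\mathbb R^D$ and $|Tx|^2-|x|^2$ is constant, then $T$ is orthogonal and linear.

Indeed, $\deg|T|^2=2\deg T$, so $Tx=Lx+b$, and comparing coefficients gives $L^\top L=I$ and $b=0$. In particular, a polynomial automorphism that preserves $\gamma$ is orthogonal.

### B.1 Excluding dilations

**Lemma B.1.** *Let $Z,Z'$ be non-degenerate Gaussian vectors in $\mathbb R^d$, $d\in\{1,2\}$, with arbitrary means. If $|Z'|^2=\rho^R|Z|^2$ with $0<\rho\neq1$, then $P(R=1)$ is an integer.*

*Proof.* Exchanging $Z$ and $Z'$ if necessary, assume $\rho<1$. In principal axes, with means $m_i$ and variances $\sigma_i^2$,

$$\Lambda(u):=Ee^{-u|Z|^2}=\prod_{i\le d}(1+2\sigma_i^2u)^{-1/2}\exp\Big(-\frac{m_i^2u}{1+2\sigma_i^2u}\Big).$$

Define $\Lambda'$ likewise from $Z'$. We have $\Lambda'(u)-\Lambda(u)=E[R(e^{-\rho u|Z|^2}-e^{-u|Z|^2})]$. Telescoping gives

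$$\sum_{n\in\mathbb Z}\big[\Lambda'(\rho^nu)-\Lambda(\rho^nu)\big]=P(R=1),\qquad u>0. \tag{10}$$

It suffices to show that $\Lambda(u)=\Lambda'(\rho^ku)$ for an integer $k$, since the left side of (10) then telescopes to $-k$.

The singular points of the terms in (10) form a set $\Omega$ on the negative axis that accumulates only at $0$ and $\infty$. Near any compact path in $\mathbb C\setminus(\Omega\cup\{0\})$ starting on the positive axis, the continued $n$-th bracket is $O(\rho^n)$ as $n\to+\infty$ and $O(\rho^{|n|/2})$ as $n\to-\infty$. So (10) can be continued term by term. A loop that winds once around one point of $\Omega$, and around no other, changes the sign of the terms that branch there and fixes the rest.

Suppose that $d=1$, or that $d=2$ and $\sigma_1\neq\sigma_2$. Then $\Lambda$ has $d$ branch points. Subtract from (10) its continuation around the first of them. If $d=2$, repeat this for the resulting identity and the second point. Only terms that branch at all $d$ points remain, and the right side becomes zero. The remaining terms are $\Lambda(u)$ and at most one $\Lambda'(\rho^ku)$, with opposite signs. Since $\Lambda\neq0$, we get $\Lambda(u)=\Lambda'(\rho^ku)$. The same argument applies if $Z'$ has two distinct variances.

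Otherwise $d=2$ and both vectors are isotropic. Each term is then single-valued, has exactly one singularity, and vanishes at infinity. By (10), the singularity of $\Lambda(u)$ is cancelled by exactly one term $\Lambda'(\rho^ku)$. Their difference is entire and vanishes at infinity, so it is zero. ∎

### B.2 Proof of Lemma 4.3

Suppose that neither map is orthogonal. Put $T=T_0^{-1}T_1$, and define probability measures $\gamma_j$, $j\in\mathbb Z$, by

$$\gamma_0=\gamma,\qquad\gamma_1=T_0^{-1}\gamma,\qquad\gamma_{j+2}=T\gamma_j .$$

Then $\gamma_{-1}=T_1^{-1}\gamma$. Also $\gamma_1$ is the law of $T^R\eta$, where $T^0$ is the identity. Thus $\gamma_0=\mu_0+\mu_1$ and $\gamma_1=\mu_0+T\mu_1$. This gives $\gamma_0\le\gamma_{-1}+\gamma_1$ and $\gamma_1\le\gamma_0+\gamma_2$.

Each $\gamma_j$ has a density $e^{-q_j}$ with $q_j$ a polynomial. Up to constants, $q_{2n}=\frac12|T^{-n}x|^2$ and $q_{2n+1}=\frac12|T_0T^{-n}x|^2$. Applying powers of $T$ to the two inequalities yields

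$$e^{-q_j}\le e^{-q_{j-1}}+e^{-q_{j+1}}\quad\text{on }\mathbb R^D,\text{ for all }j. \tag{11}$$

By (O), $\gamma_0\neq\gamma_{\pm1}$, and hence $\gamma_j\neq\gamma_{j+1}$ for all $j$. Both are probability measures, so $q_{j+1}-q_j$ is non-constant.

*Step 1: the tails are ordered.* Fix $o\in\mathbb R^D$. Choose $x$ at which the top-degree parts of all $q_j$ and all $q_{j+1}-q_j$ are non-zero. Along the ray $o+sx$, $s\to+\infty$, each difference tends to $+\infty$ or $-\infty$. By (11), every density $e^{-q_j}$ is negligible on this ray compared with one of its two neighbours. Starting at $j=0$ and iterating, we find a sign $\varepsilon\in\{\pm1\}$ with

$$q_{\varepsilon j}(o+sx)-q_{\varepsilon(j+1)}(o+sx)\to+\infty\quad\text{for all }j\geq0. \tag{12}$$

*Step 2: the maps are affine.* By (12), $q_\varepsilon$ and $q_{2\varepsilon}$ eventually lie below the quadratic $q_0$ on the ray. They are bounded below and keep their degrees on the ray, so they have degree two. Thus $T$ and one of $T_0,T_1$ are affine, and hence all three are. Write $Tx=Lx+b$. The vector $T^R\eta\sim\gamma_1$ is a non-degenerate Gaussian.

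*Step 3: all eigenvalues of $L$ have modulus one.* Suppose that $\lambda$ is an eigenvalue with $|\lambda|\neq1$. Let $v^\top L=\lambda v^\top$ with $v\ne0$, and put

$$\ell(x)=v^\top x+\frac{v^\top b}{\lambda-1}.$$

Then $\ell\circ T=\lambda\ell$. If $\lambda$ is real, take $v$ real. Otherwise the real and imaginary parts of $v$ are linearly independent, so $\ell$ maps onto $\mathbb C=\mathbb R^2$. Lemma B.1 applies to $Z=\ell(\eta)$ and $Z'=\ell(T^R\eta)=\lambda^RZ$. It contradicts $0<p<1$.

*Step 4: $T$ has a fixed point.* Otherwise $b$ is not in the range of $I-L$, so there is a real linear form $\ell$ with $\ell\circ T=\ell+1$. Then $\ell(\eta)$ and $\ell(\eta)+R$ are both Gaussian, and their characteristic functions agree at $2\pi$. Comparing phases shows that their means differ by an integer. This again contradicts $0<p<1$.

*Step 5: recurrence.* Apply Step 1 with $o$ a fixed point of $T$, and put $M=L^{-\varepsilon}$. Up to a constant,

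$$q_{2\varepsilon n}(o+sx)=\tfrac12s^2|M^nx|^2+s\langle o,M^nx\rangle .$$

By (12), $|M^nx|$ is non-increasing in $n\geq0$. The eigenvalues of $M$ have modulus one, so the Jordan form shows that a vector with a bounded forward orbit is a sum of complex eigenvectors. Hence $M^nx\to x$ along a subsequence $n\to\infty$. It follows that $|M^nx|$ is constant. By (12), $\langle o,M^nx\rangle$ is then strictly decreasing, which contradicts the same recurrence. ∎

### B.3 Proofs of Theorem 2 and Corollary 4.2

Let $(F_0',F_1')$ explain the data, and put $T_r=(F_r')^{-1}F_r$. By Lemma 3.1, $T_R(\eta)\sim\gamma$. By Lemma 4.3 one of the two maps is orthogonal, say $T_0=O^{-1}$. For $T=OT_1$ we get

$$\mu_0+T\mu_1=O\gamma=\mu_0+\mu_1,$$

so $T\mu_1=\mu_1$. Therefore $S_1=F_1T^{-1}F_1^{-1}$ is a symmetry of $Q_1$, and we have $F_0'=F_0O$ and $F_1'=S_1F_1O$.

Conversely, if $F_r'=S_rF_rO$, the pooled residual has law $O^{-1}(\mu_0+\mu_1)=\gamma$. In this model $P_r'=S_rP_r$. This proves Theorem 2 and part (a) of the corollary.

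For (b) and (c), put $T=F_r^{-1}S_rF_r$, so that $P_r'=F_r(T\gamma)$. The map $T$ preserves $\mu_r$. So, with $J$ its constant Jacobian determinant,

$$w_r(x)\,e^{-|x|^2/2}=|J|\,w_r(Tx)\,e^{-|Tx|^2/2}\quad\text{almost everywhere.}$$

In case (b), the polynomial $|Tx|^2-|x|^2$ takes only countably many values on a set of positive measure. It is therefore constant, and $T\gamma=\gamma$ by (O).

In case (c), $|Tx|^2\le|x|^2+C$ on a half-space. Following rays into the half-space shows that $Tx=Lx+b$, with $|Lx|\le|x|$ for all $x$. The map $T$ preserves the non-singular covariance matrix of the normalized $\mu_r$, so $|\det L|=1$. Hence $L$ is orthogonal and $T\gamma=\mathcal N(b,I)$. In (3), this changes only the intercepts. ∎

## C Proof of Theorem 3

For a tuple $T=(T_r)$ of polynomial maps, define the signed measures

$$v_m(T)=\sum_rT_r(w_r^m\gamma)-\gamma .$$

By Lemma 3.1, whose proof applies to any $K$, an explanation gives automorphisms $T_r=(F_r')^{-1}F_r$ with

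$$\sum_{m\geq0}\xi_mv_m(T)=0. \tag{13}$$

Fix a degree bound, so that $T$ ranges over a coefficient space $\mathbb R^N$. Call $\cos\langle t,\cdot\rangle$ and $\sin\langle t,\cdot\rangle$, for $t\in\mathbb Q^D$, test functions. They separate finite signed measures. The integral of a given test function against $v_m(T)$ is $C^1$ in $T$, with value and gradient bounded uniformly in $m$.

Suppose that $T$ consists of automorphisms with $T_a\neq T_b$ for some $a,b$. Choose a ball $B$ with $T_aB\cap T_bB=\emptyset$, and disjoint rational balls $B_1,\dots,B_{N+1}\subset B$. The measures $T_a(\chi_{B_i}\gamma)-T_b(\chi_{B_i}\gamma)$ are linearly independent, as one sees by restricting them to $T_aB$. Each is a difference of two measures $v_m(T)$ with $m\geq1$. So there are a set $I$ of $N+1$ positive indices and $N+1$ test functions whose matrix of integrals against $(v_m(T))_{m\in I}$ is invertible.

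Fix $I$ and the test functions, and condition on $(\xi_m)_{m\notin I}$. On the open subset of $\mathbb R^N$ where the matrix is invertible, (13) determines $\xi_I\in\mathbb R^{N+1}$ as a $C^1$ function of $T$. The image of this function is a null set. So the set of $\xi$ for which (13) has a solution in this open set, which is $\sigma$-compact, has probability zero.

There are only countably many degree bounds, index sets and choices of test functions. Hence almost surely every explanation has all $T_r$ equal. This common map preserves $\gamma$, so it is orthogonal by (O). ∎

## D Proofs of the finite-sample results

### D.1 Proof of Theorem 4

For a law $Q$ of $(X,R)$, let $\ell_G(Q)$ be the score computed with $Q$ in place of the empirical law. The law of the residual is jointly continuous in $(f,Q)$, and $\mathcal K_G$ is compact. So $\ell_G$ is weakly continuous.

Fix $G$. Consider all $(f,\nu)\in\mathcal K_G$, together with all laws of $(\eta,R)$ such that $\eta\sim\nu$ and $\delta\le p\le1-\delta$. This set is compact by Prokhorov's theorem. The set $\mathcal Q$ of resulting data laws is a continuous image of it, so $\mathcal Q$ is compact too.

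On $\mathcal Q$ we have $\ell_G=0$. By Lemma 3.1 and Theorem 1, we also have $\ell_{G'}>0$ for $G'\neq G$. Thus $\mathcal Q$ lies in the open set $\mathcal O=\{\ell_G<\min_{G'\neq G}\ell_{G'}\}$. Each $Q^*\in\mathcal Q$ has a neighbourhood

$$\Big\{Q:\ \max_i\Big|\int h_i\,d(Q-Q^*)\Big|<2t\Big\}\subset\mathcal O,$$

defined by some $t>0$ and finitely many bounded continuous functions $h_i$. Finitely many of the corresponding neighbourhoods of radius $t$ cover $\mathcal Q$. If the data law lies in one of these, the algorithm is correct unless the sample mean of some $h_i$ deviates from its expectation by at least $t$. Hoeffding's inequality and a finite union bound complete the proof. ∎

### D.2 Proof of Proposition 5.1

The upper bound follows from (2) and Hoeffding's inequality.

For the lower bound, let $\varphi$ be the standard normal density. For $h>0$ put

$$m_h(y)=\sum_{k\geq0}(-1)^k\varphi\big(|y|+\tfrac h2+kh\big)>0,\qquad\Theta_h(y)=\sum_{k\in\mathbb Z}(-1)^k\varphi(y+kh).$$

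Cancelling terms gives

$$m_h(y-\tfrac h2)+m_h(y+\tfrac h2)=\varphi(y)-\Theta_h(y)\,\mathbb 1(|y|<\tfrac h2).$$

With $z=e^{-\pi^2/(2h^2)}$, Poisson summation gives $\Theta_h(y)=h^{-1}\sum_{l\text{ odd}}z^{l^2}e^{i\pi ly/h}$. So the correction term has $L^1$ norm at most $2z/(1-z)$.

Let $\zeta$ have density proportional to $m_h$, and let $\sigma$ be an independent fair sign. By the identity above, the common law of $\zeta+\sigma h/2$ and $\zeta-\sigma h/2$ is within total variation distance $\min\{1,2z/(1-z)\}\le3z$ of $\mathcal N(0,1)$.

Now draw $X_1\sim\mathcal N(0,1)$, take $h=\beta|X_1|$, and set

$$R=\frac{1+\sigma}2,\qquad X_2=\zeta+\frac{\sigma\beta X_1}2 .$$

The second residual is $\zeta+\sigma\beta X_1/2$ under $\mathcal H_0$ and $\zeta-\sigma\beta X_1/2$ under $\mathcal H_\beta$. In both cases the residual vector is within total variation distance

$$3\,E\,e^{-\pi^2/(2\beta^2X_1^2)}=3e^{-\pi/\beta}$$

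of $\gamma$. For each hypothesis, replace the law of the residual vector by $\gamma$, and keep the conditional law of $R$ given the residuals. This gives an exact member of that hypothesis. It has $p=\frac12$, by the symmetry $(\zeta,\sigma)\mapsto(-\zeta,-\sigma)$. The two resulting data laws are within $6e^{-\pi/\beta}$ of each other, so their $n$-fold products are within $6ne^{-\pi/\beta}$. ∎
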